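# DIFFERENTIABILITY OF STABLY PSEUDOMONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be a set-valued mapping with nonempty values on a convex subset of $\mathbb R^n$, $n\ge2$, with nonempty interior, and let $F-u$ be pseudomonotone for every $u$ in a set $U$. It is shown that $F$ is single-valued and differentiable almost everywhere if $U$ is not contained in the union of a line and a point. If $U$ is not contained in a plane, then $F$ also has bounded variation near almost every point. For bounded $U$, each condition is necessary for its conclusion to hold for all such $F$. Thus the theorems of Mignot and of Alberti and Ambrosio on monotone mappings extend to mappings with four suitably placed pseudomonotone translates (the latter when $n\ge3$), whereas three translates never suffice.

2020 *Mathematics subject classification*: primary 47H05, 26B05; secondary 26B30, 90C33.

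*Keywords and phrases*: stably pseudomonotone mapping, quasimonotone mapping, differentiability almost everywhere, bounded deformation, bounded variation.

## 1. Introduction and preliminaries

In what follows $n\ge2$, $K$ is a convex subset of $\mathbb R^n$ with nonempty interior $\Omega$, and $F$ is a set-valued mapping from $K$ into $\mathbb R^n$ such that $F(x)\ne\emptyset$ for almost every $x\in K$. No continuity of $F$ is assumed. The mapping $F$ is *pseudomonotone* if, for $x^*\in F(x)$ and $y^*\in F(y)$,
$$\langle x^*,y-x\rangle\ge0\quad\text{implies}\quad\langle y^*,y-x\rangle\ge0 .$$
It is *quasimonotone* if the same conclusion follows from $\langle x^*,y-x\rangle>0$. We call $F$ *stably pseudomonotone* (*stably quasimonotone*) with respect to $U\subset\mathbb R^n$ if $F(\cdot)-u$ is pseudomonotone (quasimonotone) for all $u\in U$. The definition in [16] also requires $F$ itself to be pseudomonotone, which amounts to adjoining $0$ to $U$.

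We say that $F$ is *continuous* at $x\in\Omega$ if $F(x)$ is a singleton $\{p\}$ and $y^*\to p$ whenever $y\to x$ and $y^*\in F(y)$. It is *differentiable* at $x$ if, in addition, $y^*=p+A(y-x)+o(\|y-x\|)$ for some matrix $A=\nabla F(x)$, uniformly in $y^*\in F(y)$. A *plane* is a two-dimensional affine subspace.

He and Ng [16] used stable pseudomonotonicity with respect to a sequence $u_m\to0$ to characterize strict feasibility of generalized complementarity problems. For continuous single-valued mappings on cones, that characterization holds under pseudomonotonicity alone [12, Section 2.4]. One may therefore ask which properties of monotone mappings are lost under pseudomonotonicity but restored by stability. The following theorem, proved in Section 2, identifies two such properties and determines exactly which bounded sets $U$ restore them.

**THEOREM 2.4.** *Let $F$ be stably quasimonotone with respect to $U$.*

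(a) *If $U$ is not contained in the union of a line and a point, then $F$ is differentiable at almost every point of $\Omega$.*

(b) *If $U$ is not contained in a plane, then $F$ has bounded variation in a neighbourhood of each point of $\Omega$ at which it is continuous, and so in a neighbourhood of almost every point.*

*Conversely, let $U$ be bounded. If the hypothesis on $U$ in* (a) *fails, then some bounded continuous mapping $\mathbb R^n\to\mathbb R^n$ is stably pseudomonotone with respect to $U$ and nowhere differentiable. If the hypothesis in* (b) *fails, then some bounded continuous mapping is stably pseudomonotone with respect to $U$ and has bounded variation on no nonempty open set.*

For monotone mappings, differentiability almost everywhere is due to Mignot [18] and bounded variation to Alberti and Ambrosio [1]. Earlier results on translates give conditions under which $F$ is actually monotone; see [15] and especially Hadjisavvas [14], where $U$ need only contain a whole line. They do not apply to bounded $U$. For a single quasimonotone mapping, Aussel and Eberhard [3] obtained dense single-directionality results. We know of no earlier differentiability theorem for stably pseudomonotone mappings with bounded $U$, even when $U$ is a ball. When $n=2$ and $U$ is a disc, Theorem 2.4 shows that $F$ is differentiable almost everywhere, although it need not be a difference of monotone mappings on any open set.

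In the setting of [16, Theorem 2.3], with $\operatorname{int}(K)\neq\emptyset$, one has $U=\{0\}\cup\{u_m\}$. Part (a) then applies unless some line through the origin contains all but at most one point of $\{u_m\}$, and part (b) applies if three of the $u_m$ are linearly independent. Part (a) also yields Alexandrov's theorem for the functions that remain quasiconvex under small linear perturbations, studied in [4, 5, 21]; see Corollary 2.5.

For an integrable vector field $H$, let $DH$ be its distributional derivative and $EH=(DH+DH^T)/2$. The field has *bounded variation* ($H\in BV$) if $DH$ is a finite measure, and *bounded deformation* ($H\in BD$) if $EH$ is a finite measure. It is *approximately differentiable* at $x$, with derivative $\nabla H(x)=A$, if for each $\varepsilon>0$ the set where $\|H(y)-H(x)-A(y-x)\|>\varepsilon\|y-x\|$ has density zero at $x$. We write $|S|$ for Lebesgue measure, $\mathcal H^m$ for Hausdorff measure, and $H_\varepsilon=H*\rho_\varepsilon$, where $\rho_\varepsilon$ is a standard mollifier supported in the ball $B(0,\varepsilon)$.

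The first lemma is known. Its second part is due to Caroccia [6], and we include a short proof.

**LEMMA 1.1.** *Let $B$ be a ball of radius $r$ and $H\in BD(B)$.*

(a) *$H$ is approximately differentiable almost everywhere. There are a vector $c$ and a skew-symmetric matrix $W$ such that, with $C$ depending only on $n$,*
$$\int_B\|H(y)-c-Wy\|\,dy\le Cr\,|EH|(B),\qquad \sup_{\lambda>0}\lambda\,\big|\{\|\nabla H-W\|>\lambda\}\big|\le C\,|EH|(B).$$

(b) *If $\nabla H\in L^1(B)$, then $H\in BV_{\rm loc}(B)$.*

PROOF. The first estimate in (a) is the Korn–Poincaré inequality [2, Section 3]. The rest of (a) is [2, Theorem 7.4], applied to $H(y)-c-Wy$ and rescaled.

For (b), apply (a) on $B'=B(x,\varepsilon)\subset B$. The first estimate gives $\|DH_\varepsilon(x)-W\|\le C\varepsilon^{-n}|EH|(B')$. The second gives $\|W\|\le\|\nabla H\|+C\varepsilon^{-n}|EH|(B')$ on at least half of $B'$. Hence
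$$\|DH_\varepsilon(x)\|\le C\varepsilon^{-n}\Big(|EH|(B')+\int_{B'}\|\nabla H\|\Big).$$
Integration in $x$ shows that $DH_\varepsilon$ is bounded in $L^1_{\rm loc}(B)$. $\square$

**LEMMA 1.2.** *Let $F-u$ and $F-u'$ be quasimonotone. Then $F$ is continuous at almost every $x\in\Omega$ for which $F(x)$ contains a vector $p$ with $p-u$ and $p-u'$ linearly independent.*

PROOF. Let $T_u$ be the mapping whose graph is the closure of
$$\big\{\big(x,(x^*-u)/\|x^*-u\|\big)\mid x^*\in F(x),\ x^*\ne u\big\}.$$
A violation of quasimonotonicity consists of two strict inequalities, so quasimonotonicity passes to closures. Thus $T_u$ is quasimonotone.

For $d\ne0$, consider the set of $x$ for which there are $e,e'\in T_u(x)$ with $\langle e,d\rangle>0>\langle e',d\rangle$. This set is $\sigma$-compact and meets each line parallel to $d$ at most once, so it is null. Any two distinct unit vectors are separated in this way by a rational $d$. Hence, for almost every $x$, each of $T_u(x)$ and $T_{u'}(x)$ has at most one element.

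Take such an $x$, with $p$ as in the statement. Let $x_k\to x$ and $p_k\in F(x_k)$, where $x_k=x$ is allowed. If $p_k=u$ infinitely often, then $(u-u')/\|u-u'\|\in T_{u'}(x)$. This makes $p-u'$ parallel to $u-u'$, contrary to independence. The same argument applies to $u'$.

So for large $k$ we have $p_k=u+s_ke_k=u'+s_k'e_k'$, where $s_k,s_k'>0$ and the unit vectors $e_k,e_k'$ converge to the directions of $p-u$ and $p-u'$. These directions are independent and $s_ke_k-s'_ke'_k=u'-u$. Therefore $s_k\to\|p-u\|$ and $p_k\to p$. $\square$

One more definition is needed. A vector $p$ is *regular* (for $U$) if there are $u_1,u_2,u_3\in U$ such that the vectors $a_i=p-u_i$ are pairwise linearly independent.

## 2. Main results

Until the end of the proof of Theorem 2.4, $F$ is stably quasimonotone with respect to $U$. We replace its graph over $\Omega$ by the closure in $\Omega\times\mathbb R^n$. This preserves stable quasimonotonicity, and it does not affect continuity or differentiability at points of the original domain. The values of $F$ are then nonempty throughout a neighbourhood of each point of continuity.

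The first step of the next proof is modelled on the kinetic formulation of conservation laws [17]. The third uses a commutator estimate of the kind introduced in [7].

**PROPOSITION 2.1.** *Let $F$ be continuous at $x_0$, with $F(x_0)=\{p\}$ and $p$ regular. Then $F\in BD(B)$ for some ball $B$ centred at $x_0$.*

PROOF. A quadratic form vanishing on three distinct hyperplanes is zero. Hence there are finitely many unit vectors $v_k\in a_1^\perp\cup a_2^\perp\cup a_3^\perp$ such that the matrices $v_kv_k^T$ form a basis of the symmetric matrices.

Let $\delta>0$ be small, depending only on the $a_i$ and $v_k$. Choose a ball $B\subset\Omega$ about $x_0$ on which all values of $F$ lie within $\delta$ of $p$. By Lemma 1.2, $F$ is continuous almost everywhere in $B$. Thus $G=F-p$ is a measurable function on $B$ with $\|G\|\le\delta$. It suffices to prove that $G\in BD_{\rm loc}(B)$.

*Step 1.* Fix $v=v_k\in a_i^\perp$ and put
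$$b=\frac{a_i}{\|a_i\|^2},\qquad \theta(z)=\frac{\langle z,v\rangle}{1+\langle z,b\rangle},\qquad d_t=v-tb .$$
For $\|z\|\le\delta$ the denominator is positive and $|\theta(z)|<1$. Moreover,
$$\langle F(x)-u_i,d_t\rangle=\big(1+\langle G(x),b\rangle\big)\big(\theta(G(x))-t\big).$$
By quasimonotonicity, $\theta(G(x))>t$ implies $\theta(G(x+sd_t))\ge t$ for $s>0$.

For all but countably many $t$, the set $\{\theta(G)=t\}$ is null. For these $t$, the characteristic function $\chi_t$ of $\{\theta(G)>t\}$ therefore satisfies $\operatorname{div}(\chi_td_t)\ge0$ in the sense of distributions. Integrating over $t\in(-1,1)$, we obtain
$$\mu_k:=\operatorname{div}\Phi_k(G)\ge0,\qquad\text{where}\quad\Phi_k(z)=\theta(z)v-\tfrac12\theta(z)^2b. \tag{1}$$
So $\mu_k$ is a Radon measure on $B$. Note that $\Phi_k$ is the gradient of $\langle z,v\rangle^2/(2+2\langle z,b\rangle)$. In particular, $D\Phi_k(z)$ is symmetric, $\Phi_k(0)=0$ and $D\Phi_k(0)=v_kv_k^T$.

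*Step 2.* Write $\tau_hH=H(\cdot+h)-H$. Let $\varphi\in C_c^\infty(B)$ and $H=\varphi G$. We claim that
$$\|\tau_hH\|_{L^2}^2\le C'\|h\|. \tag{2}$$
In this step $C$ denotes constants depending only on the $a_i$ and $v_k$, while $C'$ may depend on everything except $h$.

The function $Q_k(z)=\Phi_k(z)-\langle z,v_k\rangle v_k$ is $C\delta$-Lipschitz on $\{\|z\|\le\delta\}$. Set $R_k=\varphi Q_k(G)$ and $\sigma_k=\operatorname{div}(\varphi\Phi_k(G))$. By (1), $\sigma_k$ is a finite measure with compact support. We have
$$\langle (EH)v_k,v_k\rangle=\sigma_k-\operatorname{div}R_k,\qquad \|\tau_hR_k\|_{L^2}\le C\delta\|\tau_hH\|_{L^2}+C'\|h\|. \tag{3}$$
The entries of $EH$ are fixed linear combinations of the distributions $\langle (EH)v_k,v_k\rangle$, and
$$\Delta H=2\operatorname{div}EH-\nabla\operatorname{tr}EH.$$
Convolution with the fundamental solution of the Laplacian gives
$$H=\Lambda*\sigma+TR,\qquad \sigma=(\sigma_k),\quad R=(R_k).$$
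Here the kernel $\Lambda$ is smooth away from $0$ and homogeneous of degree $1-n$, and $T$ is a Fourier multiplier of norm at most $C$ on $L^2$.

The second difference $\tau_{-h}\tau_h\Lambda$ has $L^1$-norm at most $C\|h\|$. This follows from homogeneity on $\{\|x\|\le2\|h\|\}$, and from the bound $C\|h\|^2\|x\|^{-n-1}$ elsewhere. Since $H$ is bounded and compactly supported, (3) gives
$$\begin{aligned}
\|\tau_hH\|_{L^2}^2&=\int\langle H,(\tau_{-h}\tau_h\Lambda)*\sigma\rangle+\int\langle\tau_hH,T\tau_hR\rangle\\
&\le C'\|h\|+C\delta\|\tau_hH\|_{L^2}^2 .
\end{aligned}$$
If $C\delta\le1/2$, this proves (2).

*Step 3.* Since $\int\nabla\rho_\varepsilon=0$, the difference $(\mu_k*\rho_\varepsilon)(x)-\operatorname{div}\Phi_k(G_\varepsilon)(x)$ equals
$$\int\big\langle\Phi_k(G(y))-\Phi_k(G_\varepsilon(x))-D\Phi_k(G_\varepsilon(x))(G(y)-G_\varepsilon(x)),\ \nabla\rho_\varepsilon(x-y)\big\rangle\,dy .$$
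By Taylor's formula and Jensen's inequality, its modulus is at most
$$C\varepsilon^{-n-1}\int_{\|h\|<\varepsilon}\|\tau_hG(x)\|^2\,dh.$$
By (2), this is bounded in $L^1_{\rm loc}(B)$ as $\varepsilon\to0$. Hence so is
$$\operatorname{div}\Phi_k(G_\varepsilon)=\operatorname{tr}\big(D\Phi_k(G_\varepsilon)\,EG_\varepsilon\big),$$
where the equality uses the symmetry of $D\Phi_k$.

For small $\delta$, the matrices $D\Phi_k(z)$ form a basis of the symmetric matrices whenever $\|z\|\le\delta$, and the dual bases are uniformly bounded. Therefore $EG_\varepsilon$ is bounded in $L^1_{\rm loc}(B)$, and $EG$ is a Radon measure. $\square$

**LEMMA 2.2.** *Let $F$ be continuous at $x_0$, with $F(x_0)=\{p\}$ and $p$ regular. If $F$ is approximately differentiable at $x_0$, then it is differentiable there.*

PROOF. We first observe that there is $\kappa>0$ with the following property. For each proper linear subspace $L$, there is a finite set $V$ of unit vectors in $(a_1^\perp\cup a_2^\perp\cup a_3^\perp)\setminus L$ such that
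$$\max_{v\in V}\langle z,v\rangle\ge4\kappa\|z\|\quad\text{for all } z\in\mathbb R^n. \tag{4}$$
Indeed, two of the three hyperplanes are not contained in $L$. Fixed orthonormal bases of these two, together with their negatives, satisfy (4) with $5\kappa$ in place of $4\kappa$, for some $\kappa$ independent of $L$. A small perturbation within the hyperplanes moves these vectors off $L$.

Assume that $x_0=0$, let $A$ be the approximate derivative, and suppose that the conclusion fails. Then there are $\varepsilon>0$, numbers $r_k\to0+$ and unit vectors $y_k\to y$ such that $y_k\in S_k(\varepsilon)$, where
$$G_k(x)=\frac{F(r_kx)-p}{r_k},\qquad S_k(\eta)=\{x\mid \|z-Ay\|\ge\eta\text{ for some }z\in G_k(x)\}.$$
We claim that for each $m\in\{0,\dots,n\}$ and each $\varrho\in(0,1)$ there are, along a subsequence, affine subspaces $L_k$ of dimension $m$ with
$$\inf_k\mathcal H^m\big(S_k(\kappa^m\varepsilon)\cap L_k\cap B(y,\varrho)\big)>0. \tag{5}$$
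For $m=n$ and $\|A\|\varrho\le\kappa^n\varepsilon/2$, this contradicts approximate differentiability. So it remains to prove the claim.

For $m=0$, take $L_k=\{y_k\}$. Suppose that the claim holds for some $m<n$, and apply it with $\varrho/2$. We may assume that the linear subspaces parallel to $L_k$ converge to a subspace $L$. Put $\eta=\kappa^{m+1}\varepsilon$. By (4), after passing to a further subsequence, there are an index $i$ and a unit vector $v\in a_i^\perp\setminus L$ such that the sets
$$\Sigma_k=\{x\in L_k\cap B(y,\varrho/2)\mid\langle z-Ay,v\rangle\ge4\eta\text{ for some }z\in G_k(x)\}$$
satisfy $\inf_k\mathcal H^m(\Sigma_k)>0$.

Set $t=\langle Ay,v\rangle+2\eta$, $b=a_i/\|a_i\|^2$ and $d_k=v-r_ktb$. For $x\in B(y,\varrho)$ and $z\in G_k(x)$,
$$\langle p+r_kz-u_i,d_k\rangle=r_k\big(\langle z,v\rangle-t-t\langle r_kz,b\rangle\big). \tag{6}$$
By continuity of $F$ at $0$, for large $k$ all these sets $G_k(x)$ are nonempty and $|t\langle r_kz,b\rangle|<\eta$.

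Thus (6) is positive for some $z$ at each point of $\Sigma_k$. By quasimonotonicity, it is nonnegative for every $z$ at each point of
$$\Sigma_k'=\{x+sd_k\mid x\in\Sigma_k,\ 0<s<\varrho/4\}.$$
There $\langle z-Ay,v\rangle\ge\eta$, so $\Sigma'_k\subset S_k(\eta)\cap B(y,\varrho)$. Finally, $\Sigma_k'\subset L_k+\mathbb Rd_k$, and $\mathcal H^{m+1}(\Sigma_k')$ stays bounded away from zero because $d_k\to v\notin L$. This proves (5) for $m+1$. $\square$

The next lemma deals with values that are not regular.

**LEMMA 2.3.** *Let $p\in\mathbb R^n$ and $u,u'\in U$, with $p-u$ and $p-u'$ linearly independent. Then $F$ is differentiable, with derivative zero, at almost every point of $Z=\{x\in\Omega\mid p\in F(x)\}$.*

PROOF. Let $a=p-u$ and let $v\in a^\perp$ be a unit vector. The sets
$$Z_k=\{z\in Z\mid z+sv\in Z\text{ for some }s\ge1/k\}$$
are $\sigma$-compact, and $Z\setminus\bigcup_kZ_k$ meets each line parallel to $v$ at most once. Hence almost every $x\in Z$ is a density point of some $Z_k$ and, by Lemma 1.2, a point of continuity of $F$.

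Fix such $x$ and $k$, and let $y\to x$, $y\neq x$. By density, there is $z\in Z_k$ with $\langle a,y-z\rangle>0$ and $\|y-z\|=o(\|y-x\|)$. Choose $s\ge1/k$ with $z+sv\in Z$. Then $\langle a,y-z-sv\rangle>0$, so $\langle y^*-u,y-z-sv\rangle\ge0$ for all $y^*\in F(y)$. It follows that
$$\langle y^*-p,v\rangle=\langle y^*-u,v\rangle\le k\|y^*-u\|\,\|y-z\|=o(\|y-x\|).$$
Apply this to $\pm v$, with $v$ running through a basis of $(p-u)^\perp$, and do the same for $u'$. The vectors so obtained span $\mathbb R^n$, and the lemma follows. $\square$

**THEOREM 2.4.** *Let $F$ be stably quasimonotone with respect to $U$.*

(a) *If $U$ is not contained in the union of a line and a point, then $F$ is differentiable at almost every point of $\Omega$.*

(b) *If $U$ is not contained in a plane, then $F$ has bounded variation in a neighbourhood of each point of $\Omega$ at which it is continuous, and so in a neighbourhood of almost every point.*

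*Conversely, let $U$ be bounded. If the hypothesis on $U$ in* (a) *fails, then some bounded continuous mapping $\mathbb R^n\to\mathbb R^n$ is stably pseudomonotone with respect to $U$ and nowhere differentiable. If the hypothesis in* (b) *fails, then some bounded continuous mapping is stably pseudomonotone with respect to $U$ and has bounded variation on no nonempty open set.*

PROOF. (a) The set $U$ contains four points of which no three are collinear. To see this, take a nondegenerate triangle with vertices in $U$. If some point of $U$ lies on none of its three side lines, add that point. Otherwise the hypothesis gives two points of $U$, other than the vertices, on different side lines. Take these two points and the two vertices not common to those lines.

If $p$ is not regular, then the four points lie on two lines through $p$, two points on each. Hence at most three vectors are not regular. Also, since $U$ is not collinear, every $p$ admits $u,u'$ among the four points with $p-u$ and $p-u'$ independent. By Lemma 1.2, $F$ is continuous almost everywhere.

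Lemma 2.3 gives differentiability at almost every point where the value is not regular. The points of continuity with regular value are covered by countably many of the balls given by Proposition 2.1. By Lemmas 1.1(a) and 2.2, $F$ is differentiable at almost all of them.

(b) Let $F$ be continuous at $x_0$, with value $p$. There are $u_1,u_2,u_3\in U$ such that the vectors $a_i=p-u_i$ are linearly independent. Let $P_i(q)$ be the orthogonal projection onto $(q-u_i)^\perp$.

Extend $a_1,a_2,a_3$ to a basis of $\mathbb R^n$, with dual basis $e_1,\dots,e_n$. Any two of the $e_j$ lie in a common hyperplane $a_i^\perp$ with $i\le3$. So a matrix $A$ is determined by the three matrices $P_i(p)AP_i(p)$. Consequently, for all $A$ and all $q$ near $p$,
$$\|A\|\le C\sum_{i=1}^3\|P_i(q)AP_i(q)\|. \tag{7}$$
Choose a ball $B$ about $x_0$ such that $F\in BD(B)$ and all values $q$ of $F$ on $B$ satisfy (7) and $\|q-p\|\le\frac12\min_i\|a_i\|$. By (a), the set $D$ of points of differentiability in $B$ has full measure. In view of Lemma 1.1(b), it suffices to show that $\nabla F\in L^1(B)$.

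Fix $i$, and on $D$ put
$$\nu=\frac{F-u_i}{\|F-u_i\|},\qquad P=P_i(F),\qquad M=\frac{P(\nabla F)P}{\|F-u_i\|}.$$
For $x\in D$ and $v\perp\nu(x)$, apply quasimonotonicity to $x$ and $x+sv+s^3\nu(x)$. Dividing by $s^2$ and letting $s\to0+$ gives $\langle\nabla F(x)v,v\rangle\ge0$. Hence $\|(I+M)z\|^2\ge\|z\|^2+\|Mz\|^2$ for all $z$. All singular values of $I+M$ are therefore at least $1$, and the largest is at least $\|M\|$. Since $\nabla\nu=P\nabla F/\|F-u_i\|$ and $P^2=P$,
$$|\det(I+\nabla\nu)|=|\det(I+M)|\ge\|M\|. \tag{8}$$

We now use a variant of Minty's parametrization [19]: the mapping $x\mapsto x+\nu(x)$ is injective on $D$. Indeed, if $y-x=\nu(x)-\nu(y)\ne0$, then
$$\langle\nu(x),y-x\rangle=1-\langle\nu(x),\nu(y)\rangle=-\langle\nu(y),y-x\rangle>0,$$
contrary to quasimonotonicity.

The set $D$ is a countable union of measurable sets on which $\nu$ is Lipschitz. So the area formula [13, 3.2.5] and (8) give
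$$\int_D\|M\|\le|B+B(0,1)|<\infty.$$
By (7), $\nabla F\in L^1(B)$.

The converse assertions are proved in Examples 1 and 2 below. $\square$

**COROLLARY 2.5.** *Let $f:\Omega\to\mathbb R$ be such that $f-\langle u,\cdot\rangle$ is quasiconvex for four vectors $u$, no three of which are collinear. Then for almost every $x\in\Omega$ there is a matrix $A$ such that*
$$f(x+d)=f(x)+\langle\nabla f(x),d\rangle+\tfrac12\langle Ad,d\rangle+o(\|d\|^2).$$

PROOF. By Crouzeix's theorem [10], a real-valued quasiconvex function is differentiable almost everywhere. Let $D$ be the set where $f$ is differentiable. Put $F=\{\nabla f\}$ on $D$ and $F=\emptyset$ elsewhere. For each of the four vectors $u$, and for $x\in D$ and $y\in\Omega$, quasiconvexity shows that
$$\langle\nabla f(x)-u,y-x\rangle>0\quad\text{implies}\quad f(y)-f(x)>\langle u,y-x\rangle. \tag{9}$$
Hence $F-u$ is quasimonotone, and $F$ is differentiable at almost every $x_0$.

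We show that $f$ is Lipschitz near such a point. Choose $u,u'$ among the four vectors so that $a=\nabla f(x_0)-u$ and $a'=\nabla f(x_0)-u'$ are independent. Let $x\in D$ and $y$ be near $x_0$, with $r=\|y-x\|>0$. By independence, there is $z\in D$ with
$$\|z-x\|\le Cr,\qquad\langle a,z-x\rangle>r,\qquad\langle a',y-z\rangle>r.$$
Since $F$ is continuous at $x_0$, (9) applies to $(x,z,u)$ and to $(z,y,u')$. This gives $f(y)\ge f(x)-C'r$.

So $f|_D$ is Lipschitz near $x_0$, and $f$ is at least the continuous extension of $f|_D$. The reverse inequality follows from quasiconvexity of $f-\langle u,\cdot\rangle$, because each $y$ lies in the convex hull of points of $D$ arbitrarily close to it.

The expansion at $x_0$ now follows by integrating $\nabla f$ along almost every ray from $x_0$ and using the continuity of $f$. $\square$

It remains to construct the two examples. In both, $U$ is bounded and lies in a plane. For an invertible matrix $S$, replacing $F(x)$ by $S^TF(Sx)+c$ and $U$ by $S^TU+c$ preserves all the properties in question. So we may assume that $U\subset\mathbb R^2\times\{0\}$. An example $F$ on $\mathbb R^2$ then yields the example $(F(x_1,x_2),0,\dots,0)$ on $\mathbb R^n$, and we take $n=2$.

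**EXAMPLE 1.** Let $U$ be bounded and contained in the union of a line and a point. After an affine change as above, $U\subset\{0\}\cup\{(s,1)\mid s<-2\}$. Put $\eta(s)=(1+s^2)^{-3/2}$ and
$$\psi(s,t)=\sum_{k\ge1}32^{-k}\sin(4^ks+16^kt),\qquad h(s,t)=t-\sqrt{1+s^2}+\varepsilon\eta(s)\psi(s,t).$$
The functions $\psi,\psi_s,\psi_{ss},\psi_t$ are bounded and continuous, and $|\eta'|+|\eta''|\le C\eta$. For small $\varepsilon>0$, therefore, $h$ is of class $C^1$ with $h_t\ge1/2$, $|h_s|\le2$ and $h_{ss}\le0$. Define a continuous function $f$ by $x_2=h(x_1,f(x))$, and set
$$F(x)=\big(-h_s(x_1,f(x)),\,1\big).$$

For $u\in U\setminus\{0\}$, every value of $F-u$ is a positive multiple of $(1,0)$, so $F-u$ is pseudomonotone. To treat $u=0$, suppose that $\langle F(x),y-x\rangle\ge0$. Concavity of $h$ in $s$ gives $y_2\ge h(y_1,f(x))$, so $f(y)\ge f(x)$. Then
$$x_2\le h(x_1,f(y))\le y_2+h_s(y_1,f(y))(x_1-y_1),$$
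that is, $\langle F(y),y-x\rangle\ge0$. Thus $F$ is stably pseudomonotone with respect to $U$.

Suppose that $F$ is differentiable at a point $(s,h(s,t_0))$. Then $h_s(s,\cdot)$ is differentiable at $t_0$, and hence so is the bounded function
$$w(t)=\psi_s(s,t)=\sum_{k\ge1}8^{-k}\cos(4^ks+16^kt).$$
In particular, $|w(t)-w(t_0)|\le C|t-t_0|$ for all $t$. The usual argument for lacunary series excludes this. Take a Schwartz function $\zeta$ such that $\hat\zeta(\xi)=\int\zeta(t)e^{-i\xi t}dt$ is supported in $(1/2,2)$ and $\hat\zeta(1)=1$. Then
$$\tfrac12\,8^{-k}=\Big|\int\big(w(t_0+16^{-k}t)-w(t_0)\big)\zeta(t)\,dt\Big|\le C'\,16^{-k},$$
which is false for large $k$. So $F$ is nowhere differentiable.

**EXAMPLE 2.** Let $U\subset\mathbb R^2$ be bounded. Let $X$ be the set of bounded continuous mappings $G:\mathbb R^2\to\mathbb R^2$ such that
$$\langle G(x+d)-G(x),d\rangle\ge0\quad\text{whenever }|d_2|\le|d_1|. \tag{10}$$
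It is a convex cone, complete in the supremum norm.

If $G\in X$ and $\lambda$ is large, then $F=G+(0,\lambda)$ is stably pseudomonotone with respect to $U$. For $|d_2|\le|d_1|$ the required implication follows from (10). For $|d_2|>|d_1|$, the number $\langle F(x)-u,d\rangle$ has the sign of $d_2$ for all $x$ and all $u\in U$. So it suffices to find $G\in X$ having bounded variation on no open set.

We adapt the staircase laminate used by Conti, Faraco and Maggi [8] (see also [9]) to disprove Korn's inequality in $L^1$. A *laminate of finite order* is a probability measure on matrices obtained from a Dirac mass at $A$ by finitely many splittings. Each splitting replaces an atom by two atoms with the same total mass and barycentre, and with rank-one difference.

We use the following form of [20, Lemma 3.2]. Given such a laminate $\sum\lambda_j\delta_{A_j}$, an open square $Q$ and a sufficiently small $\gamma>0$, there is a Lipschitz mapping $H$ on $\overline Q$ such that $H(x)=Ax$ on $\partial Q$, $\|H(x)-Ax\|\le1$ in $Q$, and $\|\nabla H-A_j\|<\gamma$ on disjoint sets of measure $\lambda_j|Q|$.

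Identify $(b,c)\in\mathbb R^2$ with the matrix
$$A(b,c)=\begin{pmatrix}5+b+c&b\\ c&0\end{pmatrix}.$$
Changing only $b$, or only $c$, is a rank-one change. Starting from $(0,0)$, split into the four points $(\pm1,\pm1)$ with equal masses. Then, successively for $t=1,2,4,\dots,2^{N-1}$, use the splittings
$$(t,t)=\tfrac13(-t,t)+\tfrac23(2t,t),\qquad(2t,t)=\tfrac14(2t,-2t)+\tfrac34(2t,2t).$$
The atom $(t,t)$ has mass $1/(4t)$ when it is split, and it leaves mass $1/(12t)$ at $(-t,t)$. So the mean of $|b|$ in the final laminate is at least $N/12$. All its atoms satisfy $b+c\ge-2$, and hence $\langle A(b,c)d,d\rangle\ge d_1^2$ for $|d_2|\le|d_1|$.

Let $Q=I\times J$ be an open square, and let $H_N$ correspond to this laminate, with $\gamma\le1/2$. Extend $H_N$ outside $Q$ by $(5\pi(x_1),0)$, where $\pi$ is the nearest-point projection onto $\overline I$. Then $H_N$ is Lipschitz, and $\langle\nabla H_N\,d,d\rangle\ge0$ almost everywhere for $|d_2|\le|d_1|$. By mollification, $H_N\in X$. The sequence $\{H_N\}$ is uniformly bounded, while
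$$|DH_N|(Q)\ge(N/12-1)|Q|.$$

For $j\in\mathbb N$, the set $\{G\in X\mid |DG|(Q)\le j\}$ is closed, by lower semicontinuity of the variation [11, Section 5.2]. It has empty interior in $X$: if $G$ belongs to it and $\varepsilon>0$, then $G+\varepsilon H_N$ does not for large $N$. Apply Baire's theorem to all $j$ and all squares $I\times J$ with rational vertices. This gives $G\in X$ that has bounded variation on no nonempty open set.
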